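# Inverse Stability Theory for Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which probabilistic automata tolerate small errors in their transition probabilities on inputs of every length. Rabin proved in 1963 that automata with positive transitions do, and left open how far this extends when some zero transitions are held at zero. Our starting point is a Bernstein-type inverse theorem: an automaton that is stable under zero-preserving perturbations must have exponentially decaying memory. Otherwise almost every perturbation, however small, changes the state distribution by a constant on some word. The converse also holds, with a Lipschitz bound. The stable automata turn out to be exactly the leaktight automata, a decidable class introduced for an unrelated purpose. We extend the criterion to an arbitrary set of protected zeros. This identifies the largest class, closed under disjoint union, for which Rabin's stability theorem is true.

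## 1 Introduction

A probabilistic automaton (Rabin, 1963; Paz, 1971) reads a word and multiplies a probability vector by one stochastic matrix per letter. The same model appears as an inhomogeneous Markov chain, as a Markov decision process without observations, and as a linear recurrent network whose input selects the transition matrix. Its transition probabilities are rarely known exactly, and an error in them acts once for every letter. We ask when the accumulated effect stays small on all words.

Rabin (1963) called this the *stability problem*. He showed that if all transition probabilities are positive, a language accepted with an isolated cut-point survives small perturbations. He also recorded the conjecture that this holds for every automaton if zero transitions stay zero, and reported that Kesten had refuted it. He left the right extension of the theorem as an open problem. Paz (1966, 1971) extended it to weakly ergodic automata. To our knowledge, no necessary and sufficient condition has been known when zeros are protected.

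We approach the problem through an idea from the approximation theory of recurrent neural networks. Wang, Li and Li (2024) take tolerance to weight perturbations as a hypothesis. They then use the perturbations to expose slow modes, and conclude that the response to a step input must settle exponentially fast. We prove an inverse theorem of this kind for probabilistic automata. Here the necessary condition is also sufficient, which answers Rabin's question.

Our contributions are as follows.

1. We define a memory function for probabilistic automata and prove that stability forces it to decay exponentially.
2. We prove the converse. Stability is moreover equivalent to a uniform spectral gap, to uniform approximability by deterministic finite automata, and to the leaktight property of Fijalkow et al. (2015).
3. For any set of protected zeros, we give a decidable criterion for stability and the largest union-closed extension of Rabin's theorem. We also show that no effective criterion exists for one prescribed cut-point.

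**Notation.** Matrices are $n\times n$, with $\|M\|=\max_i\sum_j|M(i,j)|$ and $M(i,F)=\sum_{j\in F}M(i,j)$. The Boolean matrix of nonzero entries of $M$ is $\operatorname{supp}M$. Boolean matrices are written $u,v$, have no zero row, and are ordered entrywise. We fix $N\ge1$ such that $u^N$ is idempotent for every $u$. Eigenvalues are counted with multiplicity.

## 2 Problem formulation and prior results on probabilistic automata

We first state Rabin's problem and separate forward from inverse theorems. We then recall the notion of a leak, on which the proofs depend.

### 2.1 The stability problem

An *automaton* is a family $A=(A_a)_{a\in\Sigma}$ of stochastic matrices over a finite alphabet. For $w=a_1\cdots a_k$, put $A_w=A_{a_1}\cdots A_{a_k}$. An initial distribution $\pi$ and a set $F$ of final states give the acceptance probability
$$H(w)=\pi A_w\mathbf 1_F .$$
The language with cut-point $\lambda$ is $\{w:H(w)>\lambda\}$. The cut-point is *isolated* if $\inf_w|H(w)-\lambda|>0$. In that case the language is regular (Rabin, 1963).

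A *mask* is a family of Boolean matrices $P_a\ge\operatorname{supp}A_a$, and $P_w$ denotes their Boolean product along $w$. An automaton $A'$ is *admissible* if $\operatorname{supp}A'_a\le P_a$ for all $a$. The size of the perturbation is $\|A'-A\|=\max_a\|A'_a-A_a\|$. The full mask allows every perturbation, and $P=\operatorname{supp}A$ protects every zero.

**Definition 2.1.** The pair $(A,P)$ has the *Rabin property* if, for every $\pi$, $F$ and isolated cut-point $\lambda$, all admissible automata sufficiently close to $A$ accept the same language as $A$.

**Forward and inverse stability theorems.** A forward theorem derives stability from a condition on $A$. Rabin's condition is positivity. Paz's is weak ergodicity, meaning that the rows of $A_w$ merge uniformly as $|w|\to\infty$. Both require the automaton to forget its initial state, although a deterministic automaton with protected zeros is stable without forgetting anything. An inverse, or Bernstein-type, theorem starts from stability and deduces what must be forgotten, and how fast.

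### 2.2 Leaks and prior results

Let $u$ be idempotent. A state $j$ is *recurrent* if $u(j,l)=1$ implies $u(l,j)=1$. The recurrent states split into closed classes, on each of which $u$ is all ones. Let $u^\sharp$ be $u$ with the columns of the other states erased.

For any $u$, let $r(u)$ be the number of recurrent classes of $u^N$. Every nonempty closed set contains a recurrent class, so
$$u\le v\quad\Longrightarrow\quad r(u)\ge r(v).\tag{1}$$

For stochastic $M$, write $r(M)=r(\operatorname{supp}M)$. By the theory of finite Markov chains, this is the number of eigenvalues of modulus one, and
$$M^\omega:=\lim_{k\to\infty}M^{kN}$$
is a projection of rank $r(M)$ with support $((\operatorname{supp}M)^N)^\sharp$. If $\operatorname{supp}M$ is idempotent, then $M^k\to M^\omega$.

A *term* is built from letters by concatenation and the operation $t\mapsto t^\omega$. Set $A_{st}=A_sA_t$ and $A_{t^\omega}=(A_t)^\omega$. Let $\bar t$ be the word obtained by replacing every $\omega$ by $N$. The support of $A_t$ depends only on the supports of the $A_a$, and $\operatorname{supp}A_t\le\operatorname{supp}A_{\bar t}$.

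**Definition 2.2.** A term $t$ *leaks* if $r(A_t)>r(A_{\bar t})$. The automaton is *leaktight* if no term leaks.

This rephrases a condition of Fijalkow et al. (2015); see Remark A.6. They introduced the class to decide whether $\sup_wH(w)=1$.

**Example 2.3.** Take three states and $0<p<1$. The letter $a$ keeps state 1 with probability $p$ and otherwise sends it to 2. It fixes states 2 and 3. The letter $b$ sends $1\to3$, $2\to1$ and $3\to3$. The term $a^\omega b$ leaks, and
$$A_{(a^kb)^j}(1,3)=1-(1-p^k)^j .$$
Let $p<p'<1$ and $j=\lfloor(pp')^{-k/2}\rfloor$. As $k\to\infty$, this probability tends to 0 for the parameter $p$ and to 1 for $p'$.

## 3 Main results

We define memory and stability, and then state the inverse theorem that connects them. Its converse leads to the answer to Rabin's problem.

### 3.1 Memory function for probabilistic automata

Wang, Li and Li (2024) measure memory by the time derivative of the response to a step input. Our step inputs repeat one word indefinitely. Sampling every $N$ repetitions removes periodic behaviour.

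**Definition 3.1.** The *memory function* of $A$ is
$$\mathcal M(A)(k)=\sup_{w}\big\|A_w^{(k+1)N}-A_w^{kN}\big\|.$$
The memory *decays exponentially* if $e^{\beta k}\mathcal M(A)(k)\to0$ for some $\beta>0$.

Each single word gives exponential decay, so the content of the definition is uniformity in $w$. In Example 2.3, the eigenvalues $1-p^k$ approach 1 and uniformity fails.

### 3.2 Stable automata

**Definition 3.2.** Put $\operatorname{dist}(A,A')=\sup_w\|A'_w-A_w\|$. The *perturbation error* is
$$E_P(\beta)=\sup\{\operatorname{dist}(A,A'):A'\text{ admissible},\ \|A'-A\|\le\beta\}.$$
The automaton is *$P$-stable* if $E_P(\beta)\to0$ as $\beta\to0$. When $P=\operatorname{supp}A$, we write $E(\beta)$ and say *stable*.

The definition involves all states, but it can be tested on outputs. Suppose that $\sup_w|\pi(A'_w-A_w)f|\to0$ as $A'\to A$, for each pair in a nonempty open set of initial distributions $\pi$ and real readouts $f$. Such a set contains a product of two bases, so $A$ is $P$-stable. This is the readout argument of Wang, Li and Li (2024).

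Let $\Theta$ be the set of automata with exactly the same supports as $A$. It is a product of open simplices and carries Lebesgue measure.

### 3.3 Bernstein-type result for probabilistic automata

**Theorem 3.3.** Every stable automaton has exponentially decaying memory. More precisely, if the memory of $A$ does not decay exponentially, then
$$\operatorname{dist}(A,A')\ge1\qquad\text{for almost every }A'\in\Theta .$$

All proofs are in Appendix A. Slow memory implies that some term leaks. From a minimal such term we obtain a sequence of chains whose relaxation times grow exponentially. The growth rate of their product is a maximum or minimum of analytic functions of the transition probabilities. Continuing these functions to a deterministic automaton shows that none is constant. A typical perturbation therefore changes some relaxation time by an unbounded factor.

**Interpretation of Theorem 3.3.** Without exponential memory, no finite accuracy in the transition probabilities is enough to predict the automaton on all words. This holds for random errors as well as adversarial ones.

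For recurrent networks, slow modes are exposed by adding a multiple of the identity to the recurrent matrix. That perturbation is unavailable for stochastic matrices. Moreover, a particular slow mode can be insensitive to the parameters, since an automaton can simulate an almost fair coin with a biased one. The choice of a minimal leak excludes this.

### 3.4 Exponential memory enables stability

**Theorem 3.4.** The following are equivalent.

- (a) $A$ is stable.
- (b) $E(\beta)\le K\beta$ for some $K$ and all $\beta>0$.
- (c) The memory of $A$ decays exponentially.
- (d) There is $\rho<1$ such that no $A_w$ has an eigenvalue with modulus in $(\rho,1)$.
- (e) For every $\varepsilon>0$, some deterministic finite automaton, with a matrix attached to each state, outputs $A_w$ to within $\varepsilon$ on every word $w$.
- (f) $A$ is leaktight.

By (f), all six properties depend only on which transitions are nonzero. There is also no intermediate modulus of continuity: either $E(\beta)=O(\beta)$, or $E(\beta)\ge1$ for every $\beta>0$.

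The proof is effective, which gives the following consequence. For unrestricted automata the same task is undecidable (Theorem A.3).

**Corollary 3.5.** For leaktight automata with rational data, $\sup_wH(w)$ can be computed to any prescribed accuracy.

We now allow an arbitrary mask. The symbol $\oplus$ denotes disjoint union over a common alphabet, so that matrices and masks are block diagonal.

**Theorem 3.6.** For every automaton $A$ and mask $P$, the following are equivalent.

- (a) $A$ is $P$-stable.
- (b) $A$ is leaktight, and $r(A_w)=r(P_w)$ for every word $w$.
- (c) $(A\oplus A,P\oplus P)$ has the Rabin property.

These conditions are decidable from $\operatorname{supp}A$ and $P$, and they imply $E_P(\beta)=O(\beta)$. The pairs satisfying them form the largest class that is closed under disjoint union and whose members all have the Rabin property.

For the full mask, (b) requires $r(A_w)=1$ for every nonempty word. This is equivalent to weak ergodicity (Wolfowitz, 1963), which implies Theorem 3.4(d). We thus recover the theorems of Rabin and Paz. For $P=\operatorname{supp}A$, the conjecture recorded by Rabin holds for every leaktight automaton, and two copies of any other automaton refute it.

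The next result explains why the theorem quantifies over cut-points and why (c) uses two copies.

**Proposition 3.7.** Let all zeros be protected.

- (i) Given rational $A$ and $\pi$, a set $F$, and a rational cut-point promised to be isolated, it is undecidable whether all sufficiently small perturbations preserve the language.
- (ii) For any choice of supports, the automata with the Rabin property form a comeagre subset of $\Theta$.

## 4 Related work

Besides Rabin (1963) and Paz (1966, 1971), early work on the stability problem includes Flachs (1967) and Kochkarev (1968). Support-preserving perturbations are well understood for the stationary distribution of a single chain (O'Cinneide, 1993) and for values of games with observed states (Chatterjee, 2012). With unobserved states, long-run values can be discontinuous (Chatterjee, Saona and Ziliotto, 2022). Theorem 3.3 shows that a discontinuity in the state distributions accompanies every leak.

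Leaktight automata and the semigroup of Appendix A.3 are due to Fijalkow et al. (2015). They use decomposition trees of bounded height, following Simon (1990, 1994), to bound transition probabilities from below. Lemmas A.10 and A.11(i) are versions of that known argument; see also Colcombet (2013). We add perturbation and truncation estimates along the trees, and the inverse theorem. Chadha, Sistla and Viswanathan (2018) proved approximability by regular languages for several classes, including hierarchical and eventually weakly ergodic automata. Theorem 3.4 gives the exact class when all initial and final states are allowed.

The plan of deducing exponential memory from a perturbation error, and the use of step responses to measure memory, come from Wang, Li and Li (2024). The proof of Proposition 3.7(i) uses the shared-coin device of Gimbert and Oualhadj (2010) and Fijalkow et al. (2014), with a variant of von Neumann's (1951) method for removing bias. Part (ii) is a semicontinuity argument of the kind used by Takens (1971).

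## 5 Conclusion

A probabilistic automaton is stable under zero-preserving perturbations exactly when its memory decays exponentially, and this can be decided from its zero pattern. One further condition on recurrent classes handles arbitrary masks and gives the largest union-closed extension of Rabin's theorem. We have not optimized the Lipschitz constant, which grows rapidly with $n$. Nor have we characterized stability of the single function $H$ for one fixed $\pi$ and $F$.

## A Theoretical results and proofs

We begin with the published results that we use. The two main propositions follow, and then the proofs of the theorems. The lemmas are proved in Section A.6.

### A.1 Three known theorems

**Theorem A.1** (Matrix-forest theorem; see Chebotarev and Agaev, 2002). There are polynomials $g_d$ and matrices of polynomials $G_d$, for $1\le d\le n$, all with nonnegative coefficients, such that every stochastic $M$ satisfies
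$$\det(\sigma I+I-M)=\sum_dg_d(M)\sigma^d,\qquad \sigma\operatorname{adj}(\sigma I+I-M)=\sum_dG_d(M)\sigma^d .$$
Their variables are the off-diagonal entries of $M$.

Suppose $\operatorname{supp}M$ is idempotent and $d=r(M)$. Then $g_j(M)=0$ for $j<d$, and $g_d(M)>0$ is the product of the nonzero eigenvalues of $I-M$. Letting $\sigma\downarrow0$ in $\sigma(\sigma I+I-M)^{-1}$ gives
$$M^\omega=G_d(M)/g_d(M).\tag{2}$$

**Theorem A.2** (Simon, 1990). Let $S$ be a finite semigroup. Every nonempty finite sequence in $S$ is the leaf sequence of an ordered tree of height at most $9|S|$ with the following properties. Each inner node is labelled by the product of its children's labels. It has either two children, or at least three children that all carry the same idempotent label.

**Theorem A.3** (Condon and Lipton, 1989; Madani, Hanks and Condon, 2003). No algorithm, given a rational automaton with an initial state and final states, distinguishes $\sup_wH(w)>3/4$ from $\sup_wH(w)\le1/4$.

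We also use an elementary fact:
$$\|\Pi-\Pi'\|\ge1\quad\text{for projections }\Pi,\Pi'\text{ of different ranks}.\tag{3}$$
Indeed, the range of the one of larger rank contains a nonzero vector in the kernel of the other.

### A.2 Inverse theorem for leaking automata

**Proposition A.4.** If $A$ is not leaktight, then $\operatorname{dist}(A,A')\ge1$ for almost every $A'\in\Theta$.

*Proof.* Throughout, $A'$ ranges over $\Theta$. Supports and values of $r$ do not depend on $A'$.

*Step 1: reduction to one exponent.* Choose a leaking term $t$ with the fewest occurrences of $\omega$. Words do not leak, so there is at least one. Fix an innermost occurrence $y^\omega$, where $y$ is a word. For a subterm $s$ containing this occurrence, let $s_k$ be obtained by replacing it with $y^{kN}$, for $k\ge1$. The matrices of the words $\overline{s_k}$ and $\bar s$ have the same support.

By minimality, $t_k$ does not leak. Hence
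$$d:=r(A_{t_k})=r(A_{\bar t})<r(A_t).\tag{4}$$
Suppose $s^\omega$ is a subterm of $t$ and $s$ contains the chosen occurrence. Again by minimality, neither $s$ nor $s_k$ leaks, so
$$r(A_{s_k})=r(A_{\bar s})=r(A_s).\tag{5}$$

*Step 2: exponential rates.* The matrix $Y=(A'_y)^N$ has idempotent support $u$. The states with $u(i,i)=1$ split into classes of mutually reachable states. The corresponding diagonal blocks of $Y$ are positive. Let $\rho_1(A'),\dots,\rho_m(A')$ be their Perron roots. A *monomial* is a product of nonnegative integer powers of these functions.

Call a sequence of functions $x_k:\Theta\to[0,\infty)$ *tame* if it vanishes identically, or if $x_k^{1/k}$ converges pointwise to the maximum of a nonempty finite set of monomials. Tame sequences are closed under sums and products. They are also closed under division by positive sequences with positive pointwise limits. The entries of $A'_s$, for a fixed term $s$, are tame. By Lemma A.8, so are the entries of $Y^k$.

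We claim that for every subterm $s$ containing the chosen occurrence, the entries of $A'_{s_k}$ are tame, and $A'_{s_k}\to A'_s$ exponentially fast for each $A'$.

This holds for $s=y^\omega$ and is preserved by concatenation. To pass from $s$ to $s^\omega$, apply (2) to $(A'_{s_k})^N$ and to $(A'_s)^N$. By (5), the same rational function applies to both. Its numerator has nonnegative coefficients, and its denominator is positive at the limit. It therefore preserves both tameness and exponential convergence, which proves the claim.

Put $M_k(A')=(A'_{t_k})^N$. The sequence $g_d(M_k(A'))$ is positive and tame. It converges exponentially to $g_d((A'_t)^N)$, which is zero by (4). Thus
$$\gamma(A'):=\lim_{k\to\infty}g_d(M_k(A'))^{1/k}$$
is the maximum of finitely many monomials, each taking values in $(0,1)$ on $\Theta$.

*Step 3: these monomials are not constant.* The Perron root of a positive matrix is simple, so each $\rho_i$ is real analytic on $\Theta$. Being a spectral radius, it extends continuously to the closure of $\Theta$.

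That closure contains a deterministic automaton. For it, $Y$ is a zero-one matrix with a single 1 in each row, and every principal submatrix has spectral radius 0 or 1. So each monomial has a limit in $\{0,1\}$ there. A monomial with values in $(0,1)$ is therefore not constant.

Level sets of a nonconstant analytic function on the connected set $\Theta$ have measure zero. Hence $\gamma(A')\ne\gamma(A)$ for almost every $A'$.

*Step 4: conclusion.* For such $A'$, Lemma A.9 gives
$$\sup_{j,k\ge1}\|M_k(A')^j-M_k(A)^j\|\ge1 .$$
The matrices compared are those of the term $(t_k)^{Nj}$. By Lemma A.7, the left side is at most $\operatorname{dist}(A,A')$. ∎

### A.3 Forward theorem for tight pairs

Call $(A,P)$ *tight* if $r(A_t)=r(P_{\bar t})$ for every term $t$. By (1),
$$r(A_t)\ge r(A_{\bar t})\ge r(P_{\bar t}).$$
So tightness is condition (b) of Theorem 3.6. For $P=\operatorname{supp}A$, it is the leaktight property.

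Give the term $t$ the *label* $(\operatorname{supp}A_t,P_{\bar t})$. The labels form a finite semigroup $S$ under componentwise multiplication. For an idempotent $e=(u,v)\in S$, put $e^\sharp=(u^\sharp,v)$. If $t$ has label $x$, then $t^\omega$ has label $(x^N)^\sharp$.

Thus $S$ is the closure of the letter labels under products and $\sharp$, and it can be computed. Tightness says that $r(u)=r(v)$ for all $(u,v)\in S$, so it is decidable. When $\operatorname{supp}M$ is idempotent, we have $MM^\omega=M^\omega M=M^\omega M^\omega=M^\omega$. Therefore
$$ee^\sharp=e^\sharp e=e^\sharp e^\sharp=e^\sharp.\tag{6}$$

A *decomposition* of a sequence in $S$ is an ordered tree with that leaf sequence and two kinds of inner nodes:

- A *binary node* has two children and is labelled by the product of their labels.
- An *iteration node* has at least three children with the same idempotent label $e$, and is labelled $e^\sharp$.

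A decomposition of a word is one of its sequence of letter labels. By Lemma A.10, every nonempty word has a decomposition of height at most $h=|S|(9|S|+4)$.

**Proposition A.5.** Let $(A,P)$ be tight, and let $p_0$ be the least positive entry of $A$. Put $c=(p_0/2)^{2^h}$ and $K=(2/c)^h$.

- (i) $E_P(\beta)\le K\beta$ for all $\beta>0$.
- (ii) For every integer $\ell\ge2$, the set $\Sigma^*$ is a finite union of regular languages $L_\tau$, each with a word $w_\tau$ of length at most $(2\ell)^h$ such that
$$\|A_w-A_{w_\tau}\|\le4K(1-c)^\ell\qquad\text{for all }w\in L_\tau .$$

*Proof.* (i) Let $A'$ be admissible. Since $K\ge4/p_0$ and $\operatorname{dist}(A,A')\le2$, we may assume $\|A'-A\|\le p_0/2$.

Suppose $w$ has a decomposition of height at most $j$ with root label $(u,v)$. Then $A_w$ and $A'_w$ are supported in $v$, and their entries on $u$ are at least $(p_0/2)^{2^j}$. This follows by induction on $j$: it is clear at leaves and binary nodes, and Lemma A.11(i) handles iteration nodes.

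In a decomposition of height at most $h$, Lemma A.11 therefore applies with the constant $c$ at every iteration node. By its part (ii), the difference between the two automata at that node is at most $2/c$ times the largest difference at a child. At a binary node the factor is at most 2. At the root we obtain $\|A'_w-A_w\|\le K\|A'-A\|$.

(ii) The empty word forms its own language. For any other word $w$, take a decomposition of height at most $h$, keeping the letters at the leaves. At each iteration node with more than $2\ell$ children, delete all but the first $\ell$ and the last $\ell$. The pruned tree $\tau$ is a decomposition of a word $w_\tau$ of length at most $(2\ell)^h$, and surviving nodes keep their labels. Only finitely many such trees exist.

Let $\delta_j$ be the supremum of the error caused by pruning a subtree of height at most $j$. Deleting the middle children of a node costs at most $4(1-c)^\ell$, by Lemma A.11(iii). Pruning the remaining children costs at most $(2/c)\delta_{j-1}$, as in (i). Since $\delta_0=0$ and $2/c\ge2$, we get $\delta_h\le4K(1-c)^\ell$.

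It remains to check regularity. Let $R_{j,x}$ be the set of words having a decomposition of height at most $j$ with root label $x$. It is regular by induction on $j$. Let $L_{j,\tau}$ be the set of words having a decomposition of height at most $j$ that prunes to $\tau$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_k$, this set is the concatenation of the $L_{j-1,\tau_i}$. The one exception is an iteration node with $k=2\ell$ children labelled $e$, where $(R_{j-1,e})^*$ is inserted in the middle. Hence $L_\tau:=L_{h,\tau}$ is regular. ∎

**Remark A.6.** For $P=\operatorname{supp}A$, the semigroup $S$ with an identity added is the extended Markov monoid of Fijalkow et al. (2015). Their criterion forbids an idempotent $(u,v)$ in which $v$ joins two different recurrent classes of $u$. Every state has a $v$-edge to all states of some recurrent class of $v$, and each such class contains a recurrent class of $u$. So their criterion says that the two sets of classes correspond bijectively, that is, $r(u)=r(v)$.

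### A.4 Proofs of the main theorems

*Proof of Theorem 3.4.* Proposition A.5(i) gives (f)⇒(b), the implication (b)⇒(a) is immediate, and Proposition A.4 gives (a)⇒(f).

(f)⇒(e). Take $\ell$ large in Proposition A.5(ii). Run deterministic automata for all the $L_\tau$ in parallel, and output $A_{w_\tau}$ for the first one that accepts.

(e)⇒(c). Take an approximating automaton with error $1/4$ and $m$ states. Put $J=m!$. For any $w$, the words $w^{NJj}$ with $j\ge1$ all lead to the same state. With $X=A_w^N$, letting $j\to\infty$ gives $\|X^J-X^\omega\|\le1/2$. Since $(X^J-X^\omega)^j=X^{Jj}-X^\omega$, we obtain
$$\|X^k-X^\omega\|\le2\cdot2^{-\lfloor k/J\rfloor}$$
for all $k$, uniformly in $w$.

(c)⇒(d). Choose $k\ge1$ with $\sum_{j\ge k}\mathcal M(A)(j)\le1/2$. Then $\|A_w^{kN}-A_w^\omega\|\le1/2$ for all $w$. Every eigenvalue $\zeta$ of $A_w$ with $|\zeta|<1$ thus satisfies $|\zeta|^{kN}\le1/2$.

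(d)⇒(f). Suppose $t$ leaks. Lemma A.7 gives words $w_j$ with $A_{w_j}\to A_t$ and $r(A_{w_j})<r(A_t)$. By continuity of the spectrum, these matrices have eigenvalues whose moduli tend to 1 from below. ∎

Theorem 3.3 now follows from (f)⇒(c) and Proposition A.4. Corollary 3.5 follows from Proposition A.5(ii), by maximizing $H$ over words of length at most $(2\ell)^h$.

*Proof of Theorem 3.6.* Section A.3 gives decidability of (b), and shows that (b) implies (a) with a Lipschitz bound.

If $A$ is $P$-stable, small admissible perturbations change $H$ uniformly by less than its distance from an isolated cut-point. So $(A,P)$ has the Rabin property. Condition (a) is preserved by disjoint unions, and hence implies (c).

Suppose (b) fails. We first show that $E_P(\beta)\ge1$ for all $\beta>0$. If $A$ is not leaktight, this follows from Proposition A.4. Otherwise $r(A_w)>r(P_w)$ for some word $w$. Choose $A'$ with support exactly $P$ and $\|A'-A\|\le\beta$. Then $A_w^\omega$ and $(A'_w)^\omega$ have different ranks, and (3) applies.

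It follows that arbitrarily small admissible perturbations $A'$ satisfy
$$A'_w(i,F)-A_w(i,F)>2/5$$
for some word $w$, state $i$ and set $F$. There are finitely many pairs $(i,F)$, so one pair serves for a sequence of perturbations tending to $A$.

Start $A\oplus A$ in the two copies of $i$, each with probability $1/2$. Accept in $F$ in the first copy and outside $F$ in the second. Then $H\equiv1/2$, so the cut-point $2/3$ is isolated and the language is empty. But $A'\oplus A$ accepts $w$ with probability greater than $7/10$. Hence (c) fails.

Finally, consider any union-closed class whose members have the Rabin property. Each member satisfies (c), which proves maximality. ∎

### A.5 Results for a single cut-point

*Proof of Proposition 3.7(i).* Let $B$ be an instance of Theorem A.3, with acceptance probability $H_B$. Let $d\ge2$ be a common denominator of its entries. Write its transitions as $q\mapsto\delta(q,a,i)$, with $i$ uniform in $\{1,\dots,d\}$. We build three automata.

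The first simulates $B$ using a single random transition. Its states are:

- pairs $(q,x)$, where $x$ is a bit string of length at most $d$;
- a copy $\hat q$ of each state $q$;
- three coin states $\kappa,\kappa_0,\kappa_1$, and a sink.

It starts in $(q_0,\epsilon)$, where $q_0$ is initial in $B$ and $\epsilon$ is the empty string. It accepts in the states $(q,\epsilon)$ with $q$ final. There is one letter for each map of the state set to itself. One further letter, *toss*, sends $\kappa$ to $\kappa_0$ or $\kappa_1$ with equal probability and fixes the other states.

A random bit is appended to the state $(q,x)$ by three letters: move $(q,x)$ to $\kappa$, toss, and move each $\kappa_b$ to $(q,xb)$. A *round* for $a$ does this for all $(q,x)$ with $|x|<d$, in order of increasing length. It ends with one map acting on the states with $|x|=d$. If $x$ has exactly one 1, in position $i$, this map sends $(q,x)$ to the copy of $\delta(q,a,i)$. Otherwise it sends $(q,x)$ to $(q,\epsilon)$.

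A *step* for $a$ consists of any number of rounds, followed by the map that sends every pair to the sink and every $\hat q$ to $(q,\epsilon)$. Call a concatenation of steps *well formed*.

For every coin bias in $(0,1)$, a round succeeds with positive probability, and $i$ is uniform given success. A well-formed word encoding $w$ is therefore accepted with probability at most $H_B(w)$. The probability tends to $H_B(w)$ as the numbers of rounds grow.

The second automaton is deterministic and accepts the well-formed words, which form a regular language. Zero-preserving perturbations leave it unchanged.

The third consists of two copies of Example 2.3 with $p=1/2$, over two new letters. It starts uniformly in the two copies of state 1. It accepts in state 3 of the first copy and in states 1 and 2 of the second. Its acceptance probability is identically $1/2$. After any small increase of $p$ in the first copy, the supremum is 1.

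Let each automaton ignore letters outside its own alphabet, and take their disjoint union with initial weights $1/3$. Then $H\le5/6$, so the cut-point $7/8$ is isolated and the language is empty.

If $\sup H_B\le1/4$, every small perturbation has acceptance probability at most $3/4$, and the language stays empty. If $\sup H_B>3/4$, arbitrarily small perturbations have supremum greater than $11/12$, and the language changes. A decision procedure would thus contradict Theorem A.3. ∎

*Proof of Proposition 3.7(ii).* For a nonempty regular language $R$ and a real matrix $Z$, put
$$\varphi_{R,Z}(A')=\sup_{w\in R}\sum_{i,j}Z(i,j)A'_w(i,j).$$
This function is bounded and lower semicontinuous, so its continuity points are comeagre in $\Theta$. Intersect these sets over all $R$ and all rational $Z$. By uniform approximation in $Z$, every $\varphi_{R,Z}$ is continuous at each point of the intersection.

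At such a point, let $L$ be a language with isolated cut-point. It is regular. Put $Z(i,j)=\pi_i\mathbf 1_F(j)$. Continuity of $\varphi_{L,-Z}$ and $\varphi_{\Sigma^*\setminus L,Z}$, omitting an empty language, shows that small perturbations keep every word on its side of the cut-point. ∎

### A.6 Proofs of lemmas

**Lemma A.7.** For every term $t$ and automata $A,A'$, there are words $w_j$ with $\operatorname{supp}A_{w_j}=\operatorname{supp}A_{\bar t}$, $A_{w_j}\to A_t$ and $A'_{w_j}\to A'_t$. In particular, $\|A'_t-A_t\|\le\operatorname{dist}(A,A')$.

*Proof.* We use induction on $t$. Letters and concatenations are immediate. Given words $w_j$ for $t$, use $w_j^{kN}$ for $t^\omega$, choosing first $k$ and then $j$ large. The support is $(\operatorname{supp}A_{\bar t})^{kN}=(\operatorname{supp}A_{\bar t})^N$, as required. ∎

**Lemma A.8.** Let $Y$ be stochastic with idempotent support $u$. If $u(i,j)=0$, then $Y^k(i,j)=0$ for all $k\ge1$. Otherwise
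$$Y^k(i,j)^{1/k}\to\max_C\rho_C .$$
Here $\rho_C$ is the Perron root of the diagonal block $Y_C$, and $C$ ranges over the classes of mutually reachable states $l$ with $u(i,l)=u(l,l)=u(l,j)=1$.

*Proof.* The first claim follows from $u^k=u$. If $u(i,j)=1$, there are arbitrarily long paths from $i$ to $j$. A long path repeats a state, so some class $C$ qualifies. For $l\in C$,
$$Y^k(i,j)\ge Y(i,l)\,Y_C^{k-2}(l,l)\,Y(l,j).$$
Since $Y_C$ is positive, this gives the lower bound.

For the upper bound, restrict $Y$ to the states on paths from $i$ to $j$. After reordering, the restriction is block triangular. Its diagonal blocks are the qualifying $Y_C$ and zeros. Gelfand's formula completes the proof. ∎

**Lemma A.9.** Let $M_k,M'_k$ be stochastic matrices in which the eigenvalue 1 has multiplicity $d$. Suppose $g_d(M_k)^{1/k}$ and $g_d(M'_k)^{1/k}$ have different positive limits. Then
$$D:=\sup_{j,k\ge1}\|M_k^j-(M'_k)^j\|\ge1 .$$

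*Proof.* Let $\mu_{k,1},\dots,\mu_{k,n-d}$ be the nonzero eigenvalues of $I-M_k$. Their moduli are at most 2 and have product $g_d(M_k)$. Along a subsequence, the numbers $-k^{-1}\log|\mu_{k,i}|$ therefore converge to finite limits $a_i\ge0$. Define $a'_i$ in the same way.

By hypothesis, $\sum a_i\ne\sum a'_i$. Since $\sum a_i=\int_0^\infty\#\{i:a_i>b\}\,db$, there is $b>0$, different from all $a_i$ and $a'_i$, with
$$\#\{i:a_i>b\}\ne\#\{i:a'_i>b\}.$$

Put $\sigma_k=e^{-bk}$ and
$$R_k=\sigma_k(\sigma_kI+I-M_k)^{-1}=\sum_{j\ge0}\frac{\sigma_k}{(1+\sigma_k)^{j+1}}M_k^j .$$
Define $R'_k$ likewise. The matrices $R_k^n$ and $(R'_k)^n$ are convex combinations of powers of $M_k$ and $M'_k$, with the same coefficients. Their distance is thus at most $D$.

Pass to a subsequence along which $R_k\to R$ and $R'_k\to R'$. The eigenvalue $\sigma_k/(\sigma_k+\mu_{k,i})$ tends to 1 if $a_i>b$ and to 0 if $a_i<b$. So $R$ is stochastic with spectrum in $\{0,1\}$. The eigenvalue 1 of a stochastic matrix is semisimple, so $R^n$ is a projection of rank $d+\#\{i:a_i>b\}$. The projection $(R')^n$ has a different rank, and (3) gives $D\ge1$. ∎

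**Lemma A.10.** Every nonempty finite sequence in $S$ has a decomposition of height at most $|S|(9|S|+4)$.

*Proof.* Let $S^1$ be $S$ with an identity added, and put $\operatorname{rk}x=|S^1x|$. Then $1\le\operatorname{rk}x\le|S|$ and $\operatorname{rk}(xy)\le\min(\operatorname{rk}x,\operatorname{rk}y)$.

If $e^\sharp\ne e$, then $\operatorname{rk}e^\sharp<\operatorname{rk}e$. Indeed, (6) gives $S^1e^\sharp\subseteq S^1e$. Equality would give $e=xe^\sharp$ for some $x$, and then $e=ee^\sharp=e^\sharp$.

Call a sequence *plain* if it has no three consecutive nonempty factors whose products all equal one idempotent $e\ne e^\sharp$. For a nonempty plain sequence, the tree of Theorem A.2 is a decomposition. Its height is at most $h_0=9|S|$, and its root label is the product of the sequence.

We show by induction on $m$ that a sequence whose entries have rank at most $m$ has a decomposition of height at most $m(h_0+4)$. The case $m=0$ is vacuous, and plain sequences are already covered. Otherwise, repeatedly cut off the shortest prefix that is not plain, until a plain remainder is left.

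Each piece has the form $xy_1y_2y_3$, where $x$ may be empty and the $y_i$ have a common idempotent product $e\ne e^\sharp$. Removing the last entry makes the piece plain. So each nonempty factor among these four has a decomposition of height at most $h_0+1$, labelled by its product. Join the $y_i$ at an iteration node, and attach $x$ at a binary node if it is nonempty. The result has height at most $h_0+3$, and its root label has rank at most $\operatorname{rk}e^\sharp<m$.

Apply the induction hypothesis to the sequence of these root labels. Then attach the remainder, if any, at a binary node. The total height is at most $(m-1)(h_0+4)+(h_0+3)+1=m(h_0+4)$. ∎

**Lemma A.11.** Let $u\le v$ be idempotent with $r(u)=r(v)$, and let $0<c\le1$. Let all $M_i,M'_i$ be stochastic, supported in $v$, and at least $c$ on the entries of $u$.

- (i) For $k\ge2$, the product $M_1\cdots M_k$ is supported in $v$ and is at least $c^2$ on $u^\sharp$.
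- (ii) $\|M_1\cdots M_k-M'_1\cdots M'_k\|\le(2/c)\max_i\|M_i-M'_i\|$.
- (iii) For $k\ge2\ell$, we have $\|M_1\cdots M_k-M_1\cdots M_\ell M_{k-\ell+1}\cdots M_k\|\le4(1-c)^\ell$.

*Proof.* Each recurrent class $D$ of $v$ is closed for $u$, so it contains a recurrent class $C_D$ of $u$. Since $r(u)=r(v)$, this class is unique, and $u$ has no others. By idempotence, every state has a $u$-edge to all states of some $C_D$. For a state in $D$, that class must be $C_D$. Each factor therefore has two properties:

1. From every state, it sends mass at least $c$ into the closed set $\bigcup D$.
2. Its restriction to $D$ has entries at least $c$ in the columns of $C_D$. It thus contracts zero-sum row vectors on $D$ by the factor $1-c$ in the $\ell^1$ norm.

For (i), the claim on supports follows from $v^k=v$. Let $u^\sharp(i,j)=1$, with $j\in C_D$. The first factor moves mass at least $c$ from $i$ to $j$. That mass stays in $D$, and the last factor moves at least a fraction $c$ of it to $j$.

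Next, let $\Delta$ have zero row sums, and suppose that for each $D$ its rows indexed by $D$ are supported in $D$. We claim that for $i,j\ge0$,
$$\|M_1\cdots M_i\,\Delta\,M'_1\cdots M'_j\|\le\big((1-c)^i+(1-c)^j\big)\|\Delta\|.\tag{7}$$
Split a row of $M_1\cdots M_i$ into its parts on the classes $D$ and the rest. By property 1, the rest has mass at most $(1-c)^i$, which gives the first term. Multiplying the part on $D$ by $\Delta$ gives a zero-sum vector on $D$. Property 2 then gives the second term.

For (ii), telescope the difference and apply (7) with $\Delta=M_i-M'_i$. The coefficients sum to
$$\sum_{i=1}^k\big((1-c)^{i-1}+(1-c)^{k-i}\big)\le2/c .$$
For (iii), apply (7) with $\Delta=M_{\ell+1}\cdots M_{k-\ell}-I$, whose norm is at most 2. ∎
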